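# How Much Data Must a Client Share with the Enclave? Tight Bounds for DiverseFL with Smooth, Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** DiverseFL detects faults in federated learning by comparing the direction and length of each client's update with a guiding update. A secure enclave computes the latter from a sample that the client shares once, before training. We determine how large this sample must be, in the worst case, if a normal client is never to be flagged.

We assume full-batch local training on $n$ losses over $\mathbb R^d$, each $\mu$-strongly convex and $L$-smooth, with $\kappa=L/\mu$. The client may choose and weight its sample freely. The sample must work at every model whose distance from the client's minimizer lies in $[r,R]$, where $R/r\le 2^{2^d}$.

With the published thresholds and $E$ local steps of size $1/L$, the answer has a sharp transition at $E=\kappa\ln 3$. From that value on, it is exactly $\min\{n,d+1\}$. If $E/\kappa$ is at most a constant smaller than $\ln 3$, and $\kappa$ and $d/\log\kappa$ are large enough, it is $\Theta(\min\{n,\kappa d\})$. For one local step, $\kappa\ge2$, a minimizer common to all losses and large enough $d/n$, the critical fraction of the data is exactly $(\kappa-2)/(\kappa-1)$.

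## I. Introduction

When federated clients hold non-IID data, a correct update can look like an outlier, so comparing clients with one another is a poor way to find faults. Prakash et al. [1] proposed DiverseFL, which compares each client with itself. Each client places a sample of its data in a trusted enclave. In every round, the enclave repeats the client's local training on that sample. It flags the client if the two updates have a nonpositive inner product or differ in length by a factor of two or more. In the experiments of [1], samples of 1–3% are enough.

The sample size determines both the enclave's workload and the amount of raw data that leaves the client. Moreover, the sample is fixed before training, while the models at which it is used depend on the other clients. It must therefore work at all of them. We ask how small such a sample can be under the best possible selection rule.

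Prior analyses consider random samples. The deviation bound in [1, Lemma 3], adapted from FLTrust [2], has an additive term and a term proportional to the distance from the optimum. With a noise parameter of order $L$, the second term falls below the gradient norm only at sample sizes of order $\kappa^2d$, up to logarithms. The closest upper bound we know is that of Zhang, Yang and Jin [3]. They use co-coercivity to control centered gradients uniformly with $\kappa d$ random points, again up to logarithms, and the noise at the minimizer remains. Minimax bounds for trusted server data [4] concern estimation from IID samples that the client does not select.

Selected samples are studied as coresets. Known constructions preserve loss values for least squares and regularized linear models [5], [6], [7], or match gradients up to an additive error [8]. By Carathéodory's theorem, $d+1$ weighted points preserve the minimizer; see [9]. These results do not determine the size needed for the tests of DiverseFL.

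**Our contributions.** All results assume full-batch updates and losses that are individually smooth and strongly convex. They concern models in the range of distances given in the abstract.

- *A sharp transition in the number of local steps.* For every symmetric length tolerance, we find the exact amount of local training at which the required size drops to $\min\{n,d+1\}$. Bounded away from it on the lower side, the size is $\Theta(\min\{n,\kappa d\})$ for large $\kappa$ and $d/\log\kappa$ (Theorem 1).
- *The exact fraction in high dimension.* For one local step, losses with a common minimizer and large $d/n$, we find the critical fraction of the dataset in closed form (Theorem 2).
- *Optimal gradient coresets.* Relative gradient error $\varepsilon$ is achievable with $O(\kappa d/\varepsilon^2)$ weighted points. This is optimal for small $\varepsilon$, $\kappa\ge2$, $d\ge C\log(\kappa/\varepsilon)$ and $n\ge\kappa d/\varepsilon^2$ (Theorem 3).

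Several tools are borrowed. Our upper bound applies Rothvoss's partial coloring theorem [10] repeatedly, as is done for matrices in [11], [12]. Our lower bounds hide exponentially many tests in nearly orthogonal directions, following Feldman [13]. To locate the transition we need a convex gradient flow that turns around its minimizer while barely approaching it. That phenomenon is due to Baillon [14], and we give a short explicit version.

## II. Problem Setup

### A. Guiding Updates

The tests act on each client separately, so we fix one normal client. Its *dataset* is a list of losses $l_1,\dots,l_n:\mathbb R^d\to\mathbb R$. Let $F=\frac1n\sum_i l_i$, with minimizer $\theta^*$. The dataset is *interpolating* if $\theta^*$ minimizes every $l_i$.

A *sample of size $s$* is a probability vector $w$ with $s$ nonzero entries, and its loss is $\tilde F=\sum_iw_il_i$. Given a model $\theta$, run $E$ gradient steps of size $\alpha\le1/L$ on $F$ and on $\tilde F$, reaching $\theta_E$ and $\tilde\theta_E$. The client's update and the guiding update are
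$$\Delta=\theta-\theta_E,\qquad \tilde\Delta=\theta-\tilde\theta_E .$$

As in the analysis of [1], we take the thresholds $(\epsilon_1,\epsilon_2,\epsilon_3)=(0,1/\gamma,\gamma)$ with $\gamma>1$. The client is accepted if
$$\langle\Delta,\tilde\Delta\rangle>0\quad\text{and}\quad \frac1\gamma<\frac{\|\Delta\|}{\|\tilde\Delta\|}<\gamma. \tag{1}$$
The experiments of [1] use $\gamma=2$. We also allow $\gamma=\infty$, which leaves only the direction test.

### B. Assumptions

*Assumption 1* (Losses). Every $l_i$ is $\mu$-strongly convex and $L$-smooth, meaning that its gradient is $L$-Lipschitz. We write $\kappa=L/\mu>1$.

*Assumption 2* (Range of models). The radii $0<r\le R$ satisfy $R/r\le2^{2^d}$.

A sample is *faithful* if (1) holds whenever $r\le\|\theta-\theta^*\|\le R$. Let $s^*$ be the least $s$ such that every dataset satisfying Assumption 1 has a faithful sample of size at most $s$.

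The samples in [1] are unweighted and stratified, and strong convexity and smoothness are required there of a client's expected loss. Our lower bounds therefore apply to that setting with full-batch updates. Our upper bounds need Assumption 1 and, except in Theorem 2, weights.

*Remark 1* (Effect on training). Each of our lower bounds yields a model $\theta_0$ at distance $R$ from $\theta^*$ such that (1) fails on a ball around $\theta_0$. Add a second normal client whose losses all equal $\frac\mu2\|\theta-\theta_0\|^2$. From any other point of that ball, DiverseFL flags the first client in every round and converges to $\theta_0$, although no fault occurs. The minimizer $\hat\theta$ of the two-client objective satisfies
$$\mu\|\theta_0-\hat\theta\|=\|\nabla F(\hat\theta)\|\ge\mu\|\hat\theta-\theta^*\|,$$
so the final error is at least $R/2$.

## III. The Size of a Faithful Sample

Assumptions 1 and 2 hold throughout. All proofs are in the Appendix.

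### A. Number of Local Steps

Define the local training time and its critical value by
$$\tau=\alpha\mu E,\qquad \tau_*=\max\Big\{\frac{\ln2}{2},\ \ln\frac{\gamma+1}{\gamma-1}\Big\},$$
where the second term is $0$ for $\gamma=\infty$.

**Theorem 1.**

(a) For every $\tau$ we have $s^*\ge\min\{n,d+1\}$. If $\tau\ge\tau_*$, equality holds.

(b) For every $\tau_1<\tau_*$ there are $c,C>0$, depending only on $\gamma$ and $\tau_1$, such that if $\tau\le\tau_1$, $\kappa\ge C$ and $d\ge C\log\kappa$, then
$$c\min\{n,\kappa d\}\ \le\ s^*\ \le\ C\min\{n,\kappa d\}.$$
The lower bound is attained by an interpolating dataset. The upper bound holds for all $\kappa$ and $d$.

For $\gamma=2$ and $\alpha=1/L$, the transition is at $E=\kappa\ln3$. Quadratic losses do not reveal this value. For them $\|\Delta\|\le\|\theta-\theta^*\|$, and the proof of (a) works from $\tau=\ln2$ on.

The theorem also bounds the enclave's workload of $sE$ gradient evaluations per client and round. Apply (b) when $\tau\le\tau_*/2$ and (a) otherwise. For large $\kappa$ and $d/\log\kappa$, this gives $s^*E=\Omega(\min\{n,\kappa d\})$ for every $E$.

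### B. The Critical Fraction

Define
$$p_*=1-\min\Big\{1,\ \frac{8\kappa}{(\kappa+1)^2},\ \frac{\gamma-1}{\kappa-1}\Big\}.$$

**Theorem 2.** Let $E=1$.

(a) For an interpolating dataset, every unweighted sample of more than $p_*n$ points satisfies (1) at all $\theta\ne\theta^*$.

(b) For $0<p<p_*$ there is $C=C(p,\kappa,\gamma)$ such that, whenever $d\ge Cn$, some interpolating dataset has no faithful sample of size at most $pn$.

Thus, in this worst case, optimal selection and weighting give no better fraction than an arbitrary subset. For $\gamma=2$ and $\kappa\ge2$ we get $p_*=(\kappa-2)/(\kappa-1)$. This exceeds 3% at $\kappa=2.04$ and equals 90% at $\kappa=11$. With the direction test alone, $p_*$ becomes positive beyond $\kappa=3+2\sqrt2$, the classical threshold for positivity of Jordan products [15].

### C. Tighter Tolerances

**Theorem 3.** There are absolute constants $c,C>0$ with the following properties.

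(a) For $0<\varepsilon\le1$, every dataset has a sample of size at most $C\kappa d/\varepsilon^2$ with minimizer $\theta^*$ and
$$\|\nabla\tilde F(\theta)-\nabla F(\theta)\|\le\varepsilon\|\nabla F(\theta)\|\quad\text{for } r\le\|\theta-\theta^*\|\le R.$$

(b) Let $\varepsilon\le1/120$, $\kappa\ge2$, $d\ge C\log(\kappa/\varepsilon)$ and $n\ge\kappa d/\varepsilon^2$. There is an interpolating dataset for which every sample of size at most $c\kappa d/\varepsilon^2$ has
$$\big|\,\|\nabla\tilde F(\theta)\|-\|\nabla F(\theta)\|\,\big|>\varepsilon\|\nabla F(\theta)\|$$
at some $\theta$ with $\|\theta-\theta^*\|=R$.

Under the conditions of (b), it follows that $s^*=\Theta(\kappa d/\varepsilon^2)$ for $E=1$ and $\gamma=1+\varepsilon$.

## IV. Conclusion

For smooth, strongly convex losses and full-batch training, we found the limit of what better sample selection can do for DiverseFL. In the regime of Theorem 1, local steps save at most a constant factor while the training time stays bounded away from a critical value. From that value on, $d+1$ weighted points suffice.

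These are worst-case results, so they do not contradict the neural network experiments of [1]. The constants in Theorem 1(b) are not claimed to be uniform as $\tau_1\to\tau_*$. We also do not give an efficient algorithm for finding the samples of Theorem 3(a).

## Appendix

### A. Preliminaries

By translating and rescaling, assume $\mu=1$, $L=\kappa$, $\theta^*=0$ and $R=1$. Then $\alpha\le1/\kappa$ and $\tau=\alpha E$.

We use four standard facts. Let $f$ be convex and $\Lambda$-smooth, let $\alpha\le1/\Lambda$, and put $\theta^+=\theta-\alpha\nabla f(\theta)$.

- **(F1)** $\|\nabla f(\theta)-\nabla f(\theta')\|^2\le\Lambda\langle\nabla f(\theta)-\nabla f(\theta'),\theta-\theta'\rangle$.
- **(F2)** $f(\theta^+)\le f(\theta)-\frac\alpha2\|\nabla f(\theta)\|^2$, and $2\alpha(f(\theta^+)-f(z))\le\|\theta-z\|^2-\|\theta^+-z\|^2$ for all $z$.
- **(F3)** The map $\theta\mapsto\theta^+$ is nonexpansive. It is $(1-\alpha)$-Lipschitz if $f$ is $1$-strongly convex.
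- **(F4)** Suppose $f$ is $1$-strongly convex, $\kappa$-smooth and minimized at $0$, and let $e=\theta/\|\theta\|$. Then $\nabla f(\theta)/\|\theta\|$ lies in the ball with diameter $[e,\kappa e]$,
$$\mathcal D_e=\{x:\|x\|^2+\kappa\le(\kappa+1)\langle x,e\rangle\}.$$

Fact (F4) is (F1) applied to $f-\frac12\|\cdot\|^2$.

### B. Proof of Theorem 1(a)

*Upper bound.* The vectors $\nabla l_i(0)$ average to zero. By Carathéodory's theorem, some sample of size at most $\min\{n,d+1\}$ has $\nabla\tilde F(0)=0$.

By (F3), both $\Delta$ and $\tilde\Delta$ lie within $q\|\theta\|$ of $\theta$, where $q=(1-\alpha)^E<e^{-\tau_*}$. Since $q<1/\sqrt2$, each makes an angle less than $\pi/4$ with $\theta$. Their lengths differ by a factor of at most $(1+q)/(1-q)<\gamma$. Hence (1) holds.

*Lower bound.* Let $l_i=\frac12\|\theta-c_i\|^2$, where the $c_i$ have mean zero and their distinct values are $\min\{n,d+1\}$ affinely independent points. The mean $\bar c$ of any smaller sample lies on a proper face of this simplex. After scaling the simplex, all such faces are at distance greater than $1$ from the origin.

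The two updates are positive multiples of $\theta$ and $\theta-\bar c$. Their inner product is negative at $\theta=\bar c/\|\bar c\|$. ∎

### C. Upper Bounds in Theorems 1(b) and 3

We use the subspace version of Rothvoss's theorem in the following form. It incorporates the fact that a central section of a symmetric convex set has at least the Gaussian measure of the set.

**Partial coloring [10].** There is an absolute $c_0>0$ with the following property. Let $N\ge1/c_0$, let $K\subseteq\mathbb R^N$ be closed, convex and symmetric with standard Gaussian measure at least $1/2$, and let $H$ be a subspace of codimension at most $c_0N$. Then $K\cap H\cap[-1,1]^N$ contains a point with at least $c_0N$ coordinates equal to $\pm1$.

Put $a(\theta)=\|\nabla F(\theta)\|+r$ and $b(\theta)=\|\theta\|+r$. Strong convexity gives $a\ge b$.

**Lemma 1.** For $0<\varepsilon\le1$ there is a sample of size $O(\kappa d/\varepsilon^2)$ with $\nabla\tilde F(0)=0$ and
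$$\|\nabla\tilde F(\theta)-\nabla F(\theta)\|\le\varepsilon\,a(\theta)^{2/3}b(\theta)^{1/3}\qquad(\|\theta\|\le1).$$

*Proof.* Let $f_i(\theta)=\nabla l_i(\theta)-\nabla l_i(0)$. For $x\in\mathbb R^n$, define $g_x=\sum_ix_if_i$ and the seminorm
$$\mathcal N(x)=\sup_{\|\theta\|\le1}\frac{\|g_x(\theta)\|}{a(\theta)^{2/3}b(\theta)^{1/3}}.$$
Let $u$ be the uniform probability vector, so that $g_u=\nabla F$. Starting from $w=u$, we maintain a probability vector with
$$\sum_iw_i\nabla l_i(0)=0,\qquad\mathcal N(w-u)\le\varepsilon. \tag{2}$$
In particular, $\|g_w\|\le2a$ on the unit ball. Let $m$ be the current support size, and let $I=\{i:0<w_i\le2/m\}$. Then $|I|\ge m/2$.

**Step 1: A Gaussian bound on one cell.** For integers $0\le j\le2^d$ and $k\ge0$, put $B=2^jr$ and $A=2^kB$. Let $T_{jk}$ be the part of the unit ball where $B\le b<2B$ and $A\le a<2A$. By Assumption 2, these cells cover the ball.

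For $\theta,\theta'\in T_{jk}$, averaging (F1) with the weights $w_i$ gives
$$\sum_iw_i\|f_i(\theta)-f_i(\theta')\|^2\le\kappa\langle g_w(\theta)-g_w(\theta'),\theta-\theta'\rangle\le8\kappa A\|\theta-\theta'\|.$$
Comparing $\theta$ with $0$ in the same way gives $\sum_iw_i\|f_i(\theta)\|^2\le8\kappa AB$.

For independent standard normal $\xi_i$ and $\|v\|\le1$, let
$$X(\theta,v)=\sum_{i\in I}\xi_iw_i\langle v,f_i(\theta)\rangle,\qquad \sigma^2=\frac{\kappa AB}{m}.$$
Since $w_i\le2/m$ on $I$, we have $\mathbb EX(\theta,v)^2\le16\sigma^2$ and
$$\mathbb E|X(\theta,v)-X(\theta',v')|^2\le32\sigma^2\Big(\frac{\|\theta-\theta'\|}{B}+\|v-v'\|^2\Big).$$
The cell lies in a ball of radius $2B$. So, in the canonical metric, the index set has diameter $O(\sigma)$ and is covered by $(C/t)^{3d}$ balls of radius $t\sigma$ for $0<t\le1$. Dudley's entropy bound and Gaussian concentration give
$$\mathbb P\Big(\sup X>C\sigma(\sqrt d+t)\Big)\le e^{-t^2}\qquad(t>0).$$

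**Step 2: All cells together.** Take $t=C_1\sqrt d\,2^{k/6}$. For a large absolute $C_1$, the failure probabilities sum over $j$ and $k$ to at most $1/2$. On $T_{jk}$ we have $a^{2/3}b^{1/3}\ge2^{k/6}\sqrt{AB}$. Hence the symmetric convex set
$$K=\Big\{x\in\mathbb R^I:\ \mathcal N\big((x_iw_i)_{i\in I}\big)\le C_2\sqrt{\kappa d/m}\Big\}$$
has Gaussian measure at least $1/2$.

**Step 3: Reducing the support.** Let $s=C_3\kappa d/\varepsilon^2$. While $m>s$, apply partial coloring to $K$ with the $d+1$ constraints
$$\sum_{i\in I}x_iw_i=0,\qquad\sum_{i\in I}x_iw_i\nabla l_i(0)=0.$$
Replacing $x$ by $-x$ if necessary, at least $c_0m/4$ coordinates equal $-1$. Replace $w_i$ by $w_i(1+x_i)$ for $i\in I$.

The result is a probability vector that satisfies the equality in (2), and its support has size at most $(1-c_0/4)m$. Since the support sizes decrease geometrically, the changes in $\mathcal N$ up to any stage sum to $O(\sqrt{\kappa d/s})$. This is at most $\varepsilon$ for large $C_3$, so (2) persists until $m\le s$. Finally, (2) gives $\nabla\tilde F=g_w$. ∎

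**Lemma 2.** The sample of Lemma 1 satisfies $\|\tilde\Delta-\Delta\|\le9(1+\tau)\varepsilon\|\Delta\|$ for $r\le\|\theta\|\le1$.

*Proof.* Let $\theta_t$ be the iterates on $F$, and let $G_t=\|\nabla F(\theta_t)\|$. By (F3), $\|\theta_t\|\le\|\theta\|$ and $G_t$ is nonincreasing. Sum the second inequality of (F2) with $z=\theta_E$, and then use the first:
$$\|\Delta\|^2\ge2\alpha\sum_{t=1}^{E}\big(F(\theta_t)-F(\theta_E)\big)\ge\alpha^2\sum_{t=1}^{E-1}tG_t^2 .$$
Monotonicity now gives
$$\alpha G_t\le\frac{2\|\Delta\|}{t+1}\qquad(1\le t<E).$$
This also holds for $t=0$, because (F2) gives $\|\theta_1-\theta_E\|\le\|\Delta\|$.

By (F3), $\|\Delta\|\ge(1-e^{-\tau})\|\theta\|\ge\frac{\tau}{1+\tau}\|\theta\|$. Hence $\alpha r\le\alpha\|\theta\|\le(1+\tau)\|\Delta\|/E$, and
$$\alpha a(\theta_t)\le\frac{3(1+\tau)\|\Delta\|}{t+1},\qquad\alpha b(\theta_t)\le\frac{2(1+\tau)\|\Delta\|}{E}.$$
Gradient steps on $\tilde F$ are nonexpansive, so
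$$\|\tilde\Delta-\Delta\|\le\sum_{t<E}\alpha\|\nabla\tilde F(\theta_t)-\nabla F(\theta_t)\|\le\frac{3(1+\tau)\varepsilon\|\Delta\|}{E^{1/3}}\sum_{t=1}^{E}t^{-2/3}.$$
The last sum is at most $3E^{1/3}$. ∎

Condition (1) holds whenever $\|\tilde\Delta-\Delta\|<(1-1/\gamma)\|\Delta\|$. Taking $\varepsilon=(1-1/\gamma)/(10(1+\tau_*))$ and noting that $s^*\le n$ proves the upper bound in Theorem 1(b). Taking $E=1$, so that $\tau\le1$, and replacing $\varepsilon$ by $\varepsilon/18$ proves Theorem 3(a). ∎

### D. Lower Bound in Theorem 1(b)

We first show that, on some plane, a small sample and the full dataset can be forced to follow any two prescribed losses approximately. We then construct two planar losses whose updates violate (1).

A *$(\Lambda,\eta)$-profile* is a nonnegative, convex, $\Lambda$-smooth function on $\mathbb R^2$ that vanishes on the disk $\|x\|\le\eta$.

**Lemma 3.** Let $d\ge2$ and $M\le e^{\eta^2d/12}$. Let $h_{ik}$, for $i\le n$ and $k\le M$, be $(\kappa-1,\eta)$-profiles. There are linear isometries $U_k:\mathbb R^2\to\mathbb R^d$ and an interpolating dataset with minimizer $0$ such that
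$$\nabla l_i(U_kx)=U_k\big(x+\nabla h_{ik}(x)\big)\qquad(\|x\|\le1).$$

*Proof.* Hoeffding's inequality for random sign vectors gives unit vectors $v_1,\dots,v_M\in\mathbb R^{\lfloor d/2\rfloor}$ with $|\langle v_j,v_k\rangle|\le\eta$ for $j\ne k$. Put $U_kx=(x_1v_k,x_2v_k)$, padded with a zero if $d$ is odd. Then $\|U_j^\top U_k\|\le\eta$ for $j\ne k$.

For a closed proper convex $\varphi$, consider its Moreau envelope
$$\hat\varphi(\theta)=\min_y\Big\{\varphi(y)+\frac{\kappa-1}2\|\theta-y\|^2\Big\}.$$
It is convex and $(\kappa-1)$-smooth, and it has the same minimum value and minimizers as $\varphi$. The minimizing $y$ is a nonexpansive function of $\theta$. Conversely, every convex $(\kappa-1)$-smooth function is such an envelope [16, Chs. 12 and 18].

Fix $i$ and write $h_{ik}=\hat\varphi_k$. Each $\varphi_k$ is nonnegative and vanishes on the disk of radius $\eta$. Set
$$\varphi(\theta)=\max_k\varphi_k(U_k^\top\theta),\qquad l_i=\tfrac12\|\cdot\|^2+\hat\varphi .$$
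This loss satisfies Assumption 1 and is minimized at $0$. Also, $\hat\varphi(\theta)\ge h_{ik}(U_k^\top\theta)$ for all $\theta$.

For $\|x\|\le1$, the minimizing $y$ in the definition of $\hat\varphi_k(x)$ has $\|y\|\le1$. Thus $\varphi_j(U_j^\top U_ky)=0$ for $j\ne k$, so $\varphi(U_ky)=\varphi_k(y)$ and $\hat\varphi(U_kx)\le h_{ik}(x)$. The nonnegative differentiable function $\hat\varphi-h_{ik}\circ U_k^\top$ therefore vanishes at $U_kx$, and so does its gradient. ∎

It is convenient to repeat losses. Given $n_0\le n$ *types* of loss, divide the $n$ points among them as evenly as possible. Type $i$ then has mass $\pi_i\in[1/(2n_0),2/n_0]$. A sample of size $s$ induces a probability vector $w$ on at most $s$ types.

**Lemma 4.** Let $h^0,h^1$ be $(\Lambda,\eta)$-profiles and let $0<\delta\le1/2$. There are $c,C>0$, depending only on $\Lambda,\eta,\delta$, with the following property. For $\kappa\ge C$ and $d\ge C\log\kappa$, there is an interpolating dataset such that every sample of size at most $c\min\{n,\kappa d\}$ satisfies
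$$\nabla\tilde F(Ux)=U\big(x+\lambda_0\nabla h^0(x)\big),\qquad \nabla F(Ux)=U\big(x+\nabla h^1(x)+\lambda_1\nabla h^0(x)\big)$$
on $\|x\|\le1$, for some linear isometry $U$, some $\lambda_0\in[1-\delta,1]$ and some $\lambda_1\in[0,4\delta]$.

*Proof.* Use $B$ blocks of $m$ types each, where
$$B=\min\Big\{n,\Big\lfloor\frac{\kappa-1}{4\Lambda}\Big\rfloor\Big\},\qquad m=\min\Big\{\Big\lfloor\frac nB\Big\rfloor,\Big\lfloor\frac{\eta^2d}{48}\Big\rfloor\Big\}.$$
Then $n_0=Bm$ is at most $n$ and is $\Omega(\min\{n,\kappa d\})$.

Create one plane for each triple $(A,A',\lambda)$ such that:

- $A$ and $A'$ are disjoint, and each is contained in some block;
- $|A'|\ge m/2$;
- $\lambda\in[0,2B]$ is a multiple of $\delta$.

There are at most $B^24^m(2B/\delta+1)$ triples, which is at most $e^{\eta^2d/12}$ for large $C$.

On this plane, give the profile $\lambda h^0$ to the types in $A$, the profile $h^1/\pi(A')$ to those in $A'$, and zero to the rest. Since $\pi(A')\ge1/(4B)$, these are $(\kappa-1,\eta)$-profiles. Lemma 3 supplies the dataset.

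Let a sample be supported on a set $S$ of at most $\delta n_0$ types. Some block has at least $m/2$ unsampled types, and we take these as $A'$. Moreover, for some block, its intersection $A$ with $S$ satisfies
$$w(A)\ge\frac1{2B}+\frac{|A|}{2|S|},$$
because both sides sum to one over the blocks.

Let $\lambda$ be $1/w(A)$ rounded down to a multiple of $\delta$, so that $\lambda\le2B$. On the plane of $(A,A',\lambda)$, the stated formulas hold with
$$\lambda_0=\lambda w(A)\in[1-\delta,1],\qquad \lambda_1=\lambda\pi(A)\le\frac{2|S|}{|A|}\cdot\frac{2|A|}{n_0}\le4\delta.\qquad∎$$

For a measure $\nu$ of mass at most $\Lambda$ on the unit circle, define
$$h_{\nu,\eta}(x)=\frac12\int(\langle v,x\rangle-\eta)_+^2\,d\nu(v),\qquad f_\nu=\tfrac12\|\cdot\|^2+h_{\nu,0}.$$
Then $h_{\nu,\eta}$ is a $(\Lambda,\eta)$-profile. On the unit disk, its gradient has norm at most $\Lambda$ and is within $\Lambda\eta$ of $\nabla h_{\nu,0}$. Let $x_\nu(t)$ solve $\dot x=-\nabla f_\nu(x)$ with $x(0)=e_1=(1,0)$.

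**Lemma 5.** For any $\tau>0$ and $\phi\in[-\pi,\pi]$, a suitable finite measure $\nu$ makes $x_\nu(\tau)$ arbitrarily close to $e^{-\tau}(\cos\phi,\sin\phi)$.

*Proof.* For $\phi=0$ take $\nu=0$. By reflection, we may assume $\phi>0$. Give the vectors $(\sin\beta,-\cos\beta)$, $0\le\beta\le\phi$, the density $De^{-K\beta}$, where $D,K>0$.

In polar coordinates $(\rho,\omega)$ we have $h_{\nu,0}=\frac12\rho^2\psi(\omega)$. For $0\le\omega\le\phi$,
$$\psi(\omega)=D\int_0^\phi e^{-K\beta}\big(\sin(\beta-\omega)\big)_+^2\,d\beta=De^{-K\omega}\int_0^{\phi-\omega}e^{-Ku}\sin^2u\,du .$$
Thus $\psi'\le-K\psi<0$ on $[0,\phi)$, and $\psi'(\phi)=0$. The flow is
$$\frac{d}{dt}\ln\rho=-1-\psi(\omega),\qquad\dot\omega=-\tfrac12\psi'(\omega)\ge\tfrac K2\psi(\omega).$$
Hence $\omega$ increases to $\phi$, and $\int_0^\tau\psi(\omega(t))\,dt\le2\pi/K$. This gives $e^{-\tau-2\pi/K}\le\rho(\tau)\le e^{-\tau}$ for every $D$.

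First take $K$ large. The factor $D$ only rescales time in the equation for $\omega$, so $\omega(\tau)\to\phi$ as $D\to\infty$. ∎

We now combine the lemmas. Call a pair $(z,\tilde z)$ *violating* if $\langle z,\tilde z\rangle<0$, or if $\gamma<\infty$ and $\|z\|>\gamma\|\tilde z\|$. The violating pairs form an open set that is invariant under common positive scaling.

Let $V_\nu(\tau)=(e_1-x_\nu(\tau))/\tau$, extended continuously by $V_\nu(0)=\nabla f_\nu(e_1)$.

**Step 1: A violating pair at each time.** For each $\tau_0\in[0,\tau_1]$ we find $\nu^1,\nu^0$ such that $(V_{\nu^1}(\tau_0),V_{\nu^0}(\tau_0))$ is violating. Put $q=e^{-\tau_0}$.

- If $\tau_0=0$, take point masses of weight $8$ at $(1/2,\pm\sqrt3/2)$. The two vectors are $(3,\pm2\sqrt3)$, with inner product $-3$.
- If $0<\tau_0<\frac12\ln2$, use Lemma 5 with $\phi=\pm\pi/4$. The limiting displacements have inner product $1-\sqrt2q<0$.
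- Otherwise $\tau_0<\ln\frac{\gamma+1}{\gamma-1}$. Use $\phi=\pi$ for $\nu^1$ and $\phi=0$ for $\nu^0$. The limiting length ratio is $(1+q)/(1-q)>\gamma$.

By continuity, there are $\zeta>0$ and a neighborhood $J$ of $\tau_0$ such that, for $\tau\in J$, every pair within $\zeta$ of $(V_{\nu^1}(\tau),V_{\nu^0}(\tau))$ in each component is violating.

**Step 2: Passing to the dataset.** Let $\Lambda$ bound both masses, and put $\Lambda'=1+3\Lambda$. Choose $\eta,\delta\in(0,1/2]$ with $\Lambda(\eta+4\delta)\le\zeta/2$. Apply Lemma 4 to $h^j=h_{\nu^j,\eta}$, and require also that $\kappa\ge\max\{\Lambda',2\Lambda'^2/\zeta\}$.

Given a sample of size at most $c\min\{n,\kappa d\}$, start from $\theta=Ue_1$. By Lemma 4 and (F3), both trajectories stay in the unit disk of that plane. There they are gradient descent on convex $\Lambda'$-smooth functions whose gradients are within $\zeta/2$ of $\nabla f_{\nu^1}$ and $\nabla f_{\nu^0}$, respectively.

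One such gradient step, applied to $x_{\nu^j}(t)$, lands within $\alpha\zeta/2+\alpha^2\Lambda'^2\le\alpha\zeta$ of $x_{\nu^j}(t+\alpha)$. By nonexpansiveness, the error after $E$ steps is at most $\tau\zeta$. Hence $(\Delta/\tau,\tilde\Delta/\tau)$ is violating whenever $\tau\in J$.

Finitely many neighborhoods $J$ cover $[0,\tau_1]$. Taking the worst of their constants completes the proof. ∎

### E. Proof of Theorem 2

Let $0<p<1$, let $\tilde g,g'\in\mathcal D_e$, and put $g=p\tilde g+(1-p)g'$. We determine when $(g,\tilde g)$ must pass (1).

*Length.* Both vectors lie in $\mathcal D_e$ and so have norm at least one. Also, $\|g-\tilde g\|\le(1-p)(\kappa-1)$. Their lengths therefore differ by a factor of at most $1+(1-p)(\kappa-1)$, with equality for $\tilde g=e$ and $g'=\kappa e$. So the length test always passes if $1-p<(\gamma-1)/(\kappa-1)$, and it can fail strictly if this inequality is strictly reversed.

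*Direction.* With $t=\|\tilde g\|$,
$$\langle\tilde g,g'\rangle\ge\frac{\kappa+1}2\langle\tilde g,e\rangle-\frac{\kappa-1}2t\ge\frac{t^2+\kappa-(\kappa-1)t}{2}.$$
For each $t\in[1,\kappa]$, both inequalities can be made equalities in the plane. Therefore
$$2\langle\tilde g,g\rangle\ge(1+p)t^2-(1-p)(\kappa-1)t+(1-p)\kappa .$$
The discriminant of this quadratic is $(1-p)\big[(1-p)(\kappa+1)^2-8\kappa\big]$. If it is negative, the direction test always passes. If it is positive, the quadratic is negative at
$$t_0=\frac{(1-p)(\kappa-1)}{2(1+p)},$$
and $2\kappa/(\kappa-1)<t_0\le\kappa$. So a negative inner product is attained.

For (a), let $p=s/n>p_*$; the case $p=1$ is trivial. Write $F=p\tilde F+(1-p)F'$, where $F'$ averages the unsampled losses. Apply (F4) to $\tilde F$ and $F'$. The calculations above show that both tests pass.

For (b), they give $\tilde g,g'$ in the disk $\mathcal D_{e_1}\subset\mathbb R^2$ for which $(g,\tilde g)$ is violating. By openness, we may take both in the interior.

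An interior point has the form $e_1+tv$ with $\|v\|=1$ and $0<t<(\kappa-1)v_1$. It equals $e_1+\nabla h(e_1)$ for the profile
$$h(x)=\frac{\kappa-1}{2}\big(\langle v,x\rangle-\eta'\big)_+^2,\qquad\eta'=v_1-\frac{t}{\kappa-1}>0 .$$
Let $h^0,h^1$ be these profiles for $\tilde g,g'$, and let $\eta$ be the smaller of their offsets.

Use one plane for each $S\subseteq\{1,\dots,n\}$ with $|S|\le pn$. Lemma 3 allows this when $d\ge12n/\eta^2$. On the plane of $S$, assign $h^0$ to the points of $S$. Assign $\lambda h^0+(1-\lambda)h^1$ to the other points, where $\lambda=(pn-|S|)/(n-|S|)$.

The average profile is $ph^0+(1-p)h^1$, while any sample supported on $S$ has profile $h^0$. At the point $e_1$ of this plane, the two gradients are $g$ and $\tilde g$, so the sample is not faithful. ∎

### F. Proof of Theorem 3(b)

Use $B=\lfloor\kappa\rfloor$ blocks, each an $m\times k$ array of types, with $m=\lfloor d/96\rfloor$ and $k=\lfloor(120\varepsilon)^{-2}\rfloor$. Then $n_0=Bmk$ is at most $n$ and is $\Omega(\kappa d/\varepsilon^2)$.

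Let $\Sigma$ be a four-wise independent family of at most $(2k)^4$ vectors in $\{\pm1\}^k$, obtained from cubic polynomials over a binary field. For uniform $y\in\Sigma$ and any $z\in\mathbb R^k$, we have $\mathbb E\langle y,z\rangle^2=\|z\|^2$ and $\mathbb E\langle y,z\rangle^4\le3\|z\|^4$. As in [17], Hölder's inequality gives
$$\mathbb E|\langle y,z\rangle|\ge\|z\|/\sqrt3. \tag{3}$$

For each block, each $\sigma\in\{\pm1\}^m$ and each $y\in\Sigma$, create a plane for the set $T=\{(i,j):\sigma_iy_j=1\}$. There are at most $B2^m(2k)^4\le e^{d/48}$ planes. On the plane of $T$, assign $\frac{\kappa-1}2(x_1-\frac12)_+^2$ to the types in $T$ and zero to all others. Apply Lemma 3 with $\eta=1/2$.

At the point $e_1$ of this plane,
$$\|\nabla F\|=1+\tfrac{\kappa-1}2\pi(T)\le2,\qquad\|\nabla\tilde F\|=1+\tfrac{\kappa-1}2w(T).$$
If the relative error in length is at most $\varepsilon$ at all these points, then
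$$|w(T)-\pi(T)|\le\frac{4\varepsilon}{\kappa-1}\le\frac{8\varepsilon}B\quad\text{for every }T. \tag{4}$$

Suppose the sample has size at most $n_0/2$. Some block has at least $mk/2$ unsampled types. Let $z_i$ be row $i$ of $w-\pi$ on this block, and let $u_i\le k$ count the unsampled types in that row. Then
$$\|z_i\|\ge\frac{\sqrt{u_i}}{2n_0}\ge\frac{u_i}{2n_0\sqrt k}.$$
By (3), some $y\in\Sigma$ has
$$\sum_i|\langle y,z_i\rangle|\ge\frac{1}{4B\sqrt{3k}}>\frac{16\varepsilon}{B}.$$

Choose $\sigma_i$ to be the sign of $\langle y,z_i\rangle$. The left side then equals $(w-\pi)(T)-(w-\pi)(T')$, where $T$ and $T'$ are the sets for $(\sigma,y)$ and $(-\sigma,y)$. This contradicts (4). ∎
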